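\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Exact Minimax Risk of Controlled Estimation for the AR(1) Model with Known or Uncertain Stationary Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint choice of an input and an estimator for the parameter of a first order autoregression driven by an arbitrary regular stationary Gaussian noise. We find the exact asymptotic minimax risk on a parameter interval, over all feedback inputs of given energy and all estimators. The noise may be known, may depend on local nuisance parameters such as the Hurst index, or may have its spectral density in a narrow band. We also correct the optimal Fisher information stated by Cai (2017) for deterministic inputs. That value is too small, for example, for fractional Gaussian noise with $H>1/2$ and any positive parameter. For known noise, under mild conditions, uniformly efficient estimation is possible exactly when the energy does not exceed a critical level.
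\end{abstract}

\section{Introduction}

Mean-reverting processes with dependent Gaussian noise are standard models of volatility, see Comte and Renault \cite{CR} and Gatheral et al.\ \cite{GJR}. When such a process can be steered, one may choose the input so as to estimate the speed of mean reversion as accurately as possible. Brouste and Cai \cite{BC} studied this question for the fractional Ornstein--Uhlenbeck process. Its discrete version is
\begin{equation}\label{model}
X_n=\vt X_{n-1}+u_n+\xi_n,\qquad X_0=0,\quad |\vt|<1,
\end{equation}
where $\xi$ is a centred stationary Gaussian sequence whose spectral density $f$ satisfies
\begin{equation}\label{szego}
\int_{-\pi}^{\pi}|\log f(\omega)|\,d\omega<\infty .
\end{equation}
Without input, the maximum likelihood estimator (MLE) was analysed by Brouste, Cai and Kleptsyna \cite{BCK}, and its efficiency by Soltane \cite{Sol}.

Our starting point is the paper of Cai \cite{Cai}, where $f$ is known and the input is deterministic with unit energy per step. Its main theorem states that the largest Fisher information $\mathcal J_N(\vt)$ in $N$ observations satisfies
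\begin{equation}\label{cai}
\frac{\mathcal J_N(\vt)}N\longrightarrow\frac1{1-\vt^2}+\frac1{(1-|\vt|)^2}
\end{equation}
for every noise, and that an optimal input depends only on the sign of $\vt$. The MLE is then claimed to be efficient uniformly on compact subsets of $(0,1)$. The case of an unknown noise parameter is left for future work.

Feedback inputs have been studied in the engineering literature. Lopez-Toledo and Athans \cite{LA} is an early reference, and Hildebrand, Gevers and Solari \cite{HGS} optimise over stationary closed-loop experiments. For white noise, Pedram and Tanaka \cite{PT} give information bounds, while Wagenmaker and Jamieson \cite{WJ} and Ito and Proutiere \cite{IP} study the sample complexity of active identification.

We solve the problem for \eqref{model} over all feedback inputs and all estimators. Our main result, Theorem \ref{minimax}, gives the exact minimax constant on an interval of values of $\vt$, for known and for uncertain noise. Three effects enter the answer.
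\begin{enumerate}
\item With coloured noise, a burst of energy at the start of the experiment can be more informative than any stationary input. As a result \eqref{cai} is false in general. Theorem \ref{det} gives the correct limit.
\item The best burst depends on $\vt$, but its first two values must be chosen before anything has been learnt about $\vt$. We show that this is the only obstruction to adaptation, and we compute its exact price.
\item For known noise, feedback strictly increases the information when $\vt\ne0$. A nuisance parameter can remove part of the gain. Arbitrarily small nonparametric uncertainty removes all of it, together with the term $1/(1-\vt^2)$.
\end{enumerate}

\begin{rem}
The proof of \eqref{cai} in \cite{Cai} takes the normalised input to be bounded, which the control space does not impose. For bounded inputs the value \eqref{cai} is correct, see Remark \ref{diffuse}.
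\end{rem}

\begin{rem}
The closest precedent we know for the first effect is the non-steep large deviation principle of Bercu, Coutin and Savy \cite{BCS} for the energy of the uncontrolled fractional Ornstein--Uhlenbeck process. Their constant reappears as a limit in Section \ref{examples}.
\end{rem}

Section \ref{prelim} introduces the transformed model, the control space and the noise models. Section \ref{main} states the results and Section \ref{examples} gives examples. The proofs are in the Appendix.

\section{Preliminaries and Notations}\label{prelim}

We write $\ell^2$ for real square summable sequences indexed by $n\ge1$. The space $\ell^2_0$ is indexed by $k\ge0$, and its elements are identified with power series in $z$. The shift is $(Sx)_n=x_{n-1}$, with $(Sx)_1=0$. The projection on the first $N$ coordinates is $\Pi_N$, and $\|\cdot\|_N$, $\la\cdot,\cdot\ra_N$ involve these coordinates only.

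\subsection{Stationary Gaussian sequences}
Let $\rho(k)=\int_{-\pi}^\pi e^{ik\omega}f(\omega)d\omega$ be the covariance of $\xi$, with $\rho(0)=1$. Its innovations are
$$
\sigma_n\ve_n=\xi_n-\E(\xi_n\mid\xi_1,\dots,\xi_{n-1})=\sum_{m\le n}k(n,m)\xi_m ,
$$
where the $\ve_n$ are independent $\mathcal N(0,1)$. The partial correlations $\beta_n=-k(n+1,1)$ satisfy $\sigma_{n+1}^2=\sigma_n^2(1-\beta_n^2)$ with $\sigma_1=1$, see \cite{Dur}. By Szeg\H{o}'s theorem, \eqref{szego} gives $\sigma_n\downarrow\sigma_\infty>0$ and $\sum\beta_n^2<\infty$. Let $W$ be the lower triangular matrix with entries $k(n,m)/\sigma_n$, so that $\ve=W\xi$.

\subsection{Model Transformation}
We whiten the model as in \cite{BCK,Cai}. Put $Y=WX$, $v=Wu$, $T=WSW^{-1}$ and $Z=TY$. Then
\begin{equation}\label{white}
Y_n=\vt Z_n+v_n+\ve_n,\qquad Z=R_\vt(v+\ve),\qquad R_\vt=T(I-\vt T)^{-1}.
\end{equation}
Fix an energy level $P>0$ and weights with
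$$
1\le w_n\le\sigma_n^2/\sigma_{n+1}^2,
$$
and let $\|h\|_w^2=\sum w_nh_n^2$. The control space is
$$
\mathcal U_N=\Big\{(u_1,\dots,u_N):\ \sum_{n\le N}w_nv_n^2\le PN\Big\}.
$$
The space of \cite{Cai} is the case $P=1$, $w_n=\sigma_n^2/\sigma_{n+1}^2$. For $w_n\equiv1$ the energy is the squared Cameron--Martin norm of $u$.

A \emph{design} chooses each $u_n$ as a measurable function of $X_1,\dots,X_{n-1}$ and of an auxiliary random variable $U$ independent of $\xi$, in such a way that every path belongs to $\mathcal U_N$. We put $v_n=0$ for $n>N$. Both $v$ and $Z$ are predictable for
$\mathcal F_n=\sigma(U,X_1,\dots,X_n)=\sigma(U,\ve_1,\dots,\ve_n)$.

\subsection{Fisher Information}
For known noise and any design, the log-likelihood is $-\frac12\|Y-v-\vt Z\|_N^2$ up to a constant. The MLE $\hat\vt_N$ and the Fisher information therefore satisfy
$$
\hat\vt_N-\vt=\frac{M_N}{\|Z\|_N^2},\quad M_N=\la Z,\ve\ra_N,\qquad \I_N(\vt,u)=\E_\vt\|Z\|_N^2 .
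$$
Let $\mathcal J_N(\vt)$ be the supremum of $\I_N(\vt,u)$ over deterministic inputs, and $\mathcal J_N^{\rm fb}(\vt)$ its supremum over all designs. Lemma \ref{oper} shows that $R_\vt$ is bounded on $\ell^2$ and that
$$
\kappa(\vt):=\sup_{h\ne0}\frac{\|R_\vt h\|^2}{\|h\|_w^2}\ \ge\ \kappa_0(\vt):=\frac1{(1-|\vt|)^2}.
$$

\subsection{Uncertain noise}
The control space depends on the noise, so we keep $W$, $\mathcal U_N$ and $\ve=W\xi$ attached to a nominal density $f$. The true density may belong to a family $f_\eta$, $\eta\in\mathbb R^d$, with $f_0=f$. To $b\in\ell_0^2$ we associate the $N\times N$ matrix
$$
\bb=\frac{b_0}{\sqrt2}\,I+\sum_{k\ge1}b_kS^k .
$$
We call the family \emph{regular} if there is a linear map $t\mapsto b(t)$ from $\mathbb R^d$ to $\ell_0^2$ such that, uniformly for bounded $t$,
\begin{equation}\label{reg}
\Big\|\operatorname{Cov}_{f_{t/\sqrt N}}(\ve_1,\dots,\ve_N)-I-\frac{\bb(t)+\bb(t)^*}{\sqrt N}\Big\|_{HS}\to0 .
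\end{equation}
Here $HS$ denotes the Hilbert--Schmidt norm. The range $\B$ of the map is the \emph{tangent space}. Known noise corresponds to $d=0$ and $\B=\{0\}$.

\begin{lem}\label{families}
The following families are regular:
\begin{enumerate}
\item[(a)] $f(\omega)(1+\sum_{0\le k<d}\eta_k\cos k\omega)$, for any $f$ satisfying \eqref{szego};
\item[(b)] fractional Gaussian noise with unknown Hurst index, around any $H\in(0,1)$, with known or unknown scale.
\end{enumerate}
In both cases $b_0(t)=\hat\varphi(0)/\sqrt2$ and $b_k(t)=\hat\varphi(k)$ for $k\ge1$, where $\varphi=t\cdot\nabla_\eta\log f_\eta|_{\eta=0}$ and $\hat\varphi(k)=\frac1{2\pi}\int\varphi(\omega)\cos k\omega\,d\omega$.
\end{lem}

\section{Main Results}\label{main}

We begin with deterministic inputs. For $|r|<1$ let $\mu_r(d\omega)=\frac{1-r^2}{2\pi|1-re^{i\omega}|^2}d\omega$, and put
$$
G(r)=\frac{\exp\int\log f\,d\mu_r}{\int f\,d\mu_r},\qquad
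\Theta(r)=\frac{r(1-G(r))}{1-r^2G(r)} .
$$
The function $-\log G$ is the entropy function of Bessonov and Denisov \cite{BD}.

\begin{thm}\label{det}
\begin{enumerate}
\item[(i)] For every $|\vt|<1$,
$$
\lim_{N\to\infty}\frac{\mathcal J_N(\vt)}N=\frac1{1-\vt^2}+P\kappa(\vt).
$$
\item[(ii)] Let $w_n\equiv1$ and let $f$ be nonconstant. Then $\Theta$ is an increasing homeomorphism of $(-1,1)$ onto an interval $(\vt_-,\vt_+)$ containing $0$, and
$$
\kappa(\Theta(r))=\frac{(1-r^2G(r))^2}{(1-r^2)^2\,G(r)}>\kappa_0(\Theta(r)).
$$
Outside $(\vt_-,\vt_+)$ we have $\kappa=\kappa_0$, and this equality holds for every choice of weights.
\item[(iii)] Let the weights be arbitrary, for instance those of \cite{Cai}. If $(\rho(k))_{k\ge0}$ is nonnegative, nonincreasing, convex and not summable, then $\kappa>\kappa_0$ on $(0,1)$. If $\beta_1\ne0$ and $\beta_n\neq0$ for some $n\ge2$, then $\kappa>\kappa_0$ in a neighbourhood of $0$.
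\end{enumerate}
\end{thm}

We now allow all designs. The pair $c_N=(v_1,v_2)/\sqrt N$ lies in the ellipse
$$
\mathcal C=\{c\in\mathbb R^2:\ w_1c_1^2+w_2c_2^2\le P\}.
$$
Its law does not depend on $\vt$, because $X_1=u_1+\xi_1$. For $a\in\ell_0^2$ with $a_0=0$ let
$$
y_{\vt,a}(z)=\frac{z(1+a(z))}{1-\vt z}.
$$
For a closed subspace $\B\subset\ell_0^2$ and $c\in\mathcal C$ define
\begin{equation}\label{IB}
\I_\B(\vt,c)=\sup\Big\{\|R_\vt h\|^2+\operatorname{dist}(y_{\vt,a},\B)^2:\ (h_1,h_2)=c,\ \|h\|_w^2+\|a\|^2\le P\Big\}.
\end{equation}
The pair $(h,a)$ describes the input $v=\sqrt Nh+a(S)\ve$, which is a burst plus a feedback on past innovations. We write $\I_0$ when $\B=\{0\}$ and $\I_\infty$ when $\B=\ell_0^2$.

From now on $\K\subset(-1,1)$ is a compact interval with nonempty interior, and $q$ is a positive continuous function on $\K$. For a set $\mathcal N$ of spectral densities let
$$
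\mathcal R_N(\mathcal N)=\inf_{u,\bar\vt_N}\ \sup_{\vt\in\K,\ \tilde f\in\mathcal N}q(\vt)\,N\,\E_{\vt,\tilde f}(\bar\vt_N-\vt)^2,
$$
where the infimum is over all designs and all estimators. With $\nu$ ranging over the probability measures on $\mathcal C$, let
$$
\mathcal V_\B=\min_\nu\max_{\vt\in\K}\ q(\vt)\int_{\mathcal C}\frac{\nu(dc)}{\I_\B(\vt,c)} .
$$

\begin{thm}\label{minimax}
\begin{enumerate}
\item[(i)] For a regular family with tangent space $\B$,
$$
\lim_{C\to\infty}\limsup_{N\to\infty}\mathcal R_N\big(\{f_\eta:\ |\eta|_\infty\le C/\sqrt N\}\big)=\mathcal V_\B .
$$
\item[(ii)] For every $f$ satisfying \eqref{szego},
$$
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathcal R_N\big(\{\tilde f:\ e^{-\delta}f\le\tilde f\le e^\delta f\}\big)=\mathcal V_\infty .
$$
\end{enumerate}
Both statements also hold with $\liminf$ in place of $\limsup$. In particular, for known noise $\mathcal R_N(\{f\})\to\mathcal V_0$.
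\end{thm}

When $q=1$ and $\K$ shrinks to a point $\vt$, the value $\mathcal V_\B$ tends to $1/\I^*_\B(\vt)$, where $\I_\B^*(\vt)=\max_c\I_\B(\vt,c)$. We compute this local constant next. For $\vt\ne0$ the function
$$
\lambda_\vt(r)=(1-\vt r)(1-\vt/r)
$$
increases from $0$ to $1/\kappa_0(\vt)$ as $r$ moves from $\vt$ to $\operatorname{sgn}\vt$. Let $r_\vt$ be the point of this segment where $\lambda_\vt=1/\kappa(\vt)$. Define the critical energy and the function $F$ by
$$
P_c(\vt)=\frac{(r_\vt-\vt)^2}{1-r_\vt^2}\in(0,\infty],\qquad
F(\vt,p)=\Big(\frac{|\vt|\sqrt p+\sqrt{p+1-\vt^2}}{1-\vt^2}\Big)^2 .
$$

\begin{thm}\label{values}
Let $\vt\ne0$.
\begin{enumerate}
\item[(i)] We have $\I_\infty^*(\vt)=P\kappa(\vt)$. In general, with $\tilde b_k=\sum_{j\ge k}r^{j-k}b_j$,
$$
\I^*_\B(\vt)=\inf_{r}\inf_{b\in\B}\Big\{\frac P{\lambda_\vt(r)}+\frac1{1-\vt r}+\|b\|^2-2\tilde b_1+\frac{r\lambda_\vt(r)}\vt\sum_{k\ge2}\tilde b_k^2\Big\},
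$$
where $r$ lies strictly between $\vt$ and $r_\vt$.
\item[(ii)] For known noise,
$$
\lim_{N\to\infty}\frac{\mathcal J_N^{\rm fb}(\vt)}N=\I_0^*(\vt)=
\begin{cases}F(\vt,P),&P\le P_c(\vt),\\[1mm]
P\kappa(\vt)+\dfrac1{1-\vt r_\vt},&P>P_c(\vt).\end{cases}
$$
This is strictly larger than the limit in Theorem \ref{det}(i).
\end{enumerate}
\end{thm}

For known noise the MLE suffices. Following the criterion of \cite{Cai}, we call a sequence of designs and estimators \emph{efficient on $\K$} if
$\sup_{\vt\in\K}\I_0^*(\vt)N\E_\vt(\bar\vt_N-\vt)^2\to1$.

\begin{thm}\label{mle}
Let the noise be known.
\begin{enumerate}
\item[(i)] For every design, $N\ge2$ and $x>0$,
$$
\mathbf P_\vt(|\hat\vt_N-\vt|\ge x)\le2(1+x^2)^{-(N-1)/4}.
$$
In particular the MLE is strongly and uniformly consistent.
\item[(ii)] For each $c\in\mathcal C$ there are designs, not depending on $\vt$, for which $\sqrt N(\hat\vt_N-\vt)$ converges to $\mathcal N(0,1/\I_0(\vt,c))$ in law and with all moments, uniformly on $\K$.
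\item[(iii)] Let $\K\subset(0,1)$. If $P\le\inf_\K P_c$, the designs with $c=0$ and the MLE are efficient on $\K$. If $P>\inf_\K P_c$, $\beta_1\ne0$ and $\int f(\omega)\omega^{-2}d\omega=\infty$, then no sequence of designs and estimators is efficient on $\K$.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem \ref{minimax} is global in $\vt$ but local in the noise: the optimal procedures use the nominal density, as the control space itself does. The closed form in Theorem \ref{det}(ii) is for $w_n\equiv1$. For other weights, $\kappa$ is a squared operator norm determined by the explicit matrix \eqref{entries}.
\end{rem}

\section{Examples}\label{examples}

\paragraph{A counterexample to \eqref{cai} from three observations.} Take $h=(1,0,0,\dots)$. By \eqref{entries}, $(R_\vt h)_2=1/\sigma_2$ and $(R_\vt h)_3=(\vt+\beta_1\beta_2)/\sigma_3$. Since $w_1\le1/\sigma_2^2$,
$$
\kappa(\vt)\ge1+\frac{(\vt+\beta_1\beta_2)^2}{1-\beta_2^2}.
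$$
For AR(2) noise with $\beta_1=\beta_2=0.8$ and $\vt=0.5$ the right side is $4.61$, whereas $\kappa_0=4$. For each fixed $\vt$ it is unbounded over AR(2) noises.

\paragraph{White and AR(1) noise.} For white noise $\kappa=\kappa_0$ and $P_c=\infty$. With $P=1$ and $\vt=0.7$, the optimal information per observation is $13.07$ for deterministic inputs, $14.30$ with feedback, and $11.11$ under nonparametric uncertainty. For $\rho(k)=\alpha^{|k|}$ and $w_n\equiv1$ we find $G(r)=(1-\alpha^2)/(1-\alpha^2r^2)$ and $\Theta(r)=\alpha^2r$. Hence
$$
\kappa(\vt)=\frac{\alpha^2}{(1-\alpha^2)(\alpha^2-\vt^2)}\quad\text{for }|\vt|<\alpha^2,
$$
and $\kappa=\kappa_0$ otherwise.

\paragraph{Fractional Gaussian noise.} Let $H\ne1/2$. The spectral density is
\begin{equation}\label{fgn}
f_H(\omega)=\frac{\sin(\pi H)\Gamma(2H+1)}{\pi}(1-\cos\omega)\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-1-2H}=|\omega|^{1-2H}L_H(\omega),
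\end{equation}
with $L_H$ positive and continuous on $[-\pi,\pi]$. The two conditions on the noise in Theorem \ref{mle}(iii) hold, so efficient estimation on $\K\subset(0,1)$ is possible if and only if $P\le\inf_\K P_c$. Theorem \ref{det}(iii) gives $\kappa(0)>1$, so $r_\vt\to0$ and $P_c(\vt)\to0$ as $\vt\to0$. For every $P$ there are thus intervals on which efficiency is impossible.

For $H>1/2$ and $k\ge1$ we have $\rho(k)=H(2H-1)\int_{-1}^1(1-|s|)(k+s)^{2H-2}ds$. This is positive, decreasing, convex and not summable. Moreover $\rho(0)-2\rho(1)+\rho(2)=(7-4^{H+1}+9^H)/2$ decreases in $H$ and vanishes at $H=1$, so it is positive. By Theorem \ref{det}(iii), \eqref{cai} fails for every $\vt\in(0,1)$. This includes the case $H=0.65$, $\vt=0.7$ simulated in \cite{Cai}.

Finally, under $\mu_r$ we may write $\omega=2\arctan(s\zeta)$, with $s=(1-r)/(1+r)$ and $\zeta$ standard Cauchy. For $r\ge0$ we have $\min(|\zeta|,1)\le|\omega|/s\le2|\zeta|$. Dominated convergence gives
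$$
\lim_{r\uparrow1}G(r)=\frac{\exp\E\log|\zeta|^{1-2H}}{\E|\zeta|^{1-2H}}=\sin\pi H .
$$
So for $w_n\equiv1$ and every $H\neq1/2$ we have $\vt_+=1$, and
$$
\lim_{\vt\uparrow1}\frac{\kappa(\vt)}{\kappa_0(\vt)}=\frac{(1+\sin\pi H)^2}{4\sin\pi H}.
$$
This is the number $(1-\delta_H^2)^{-1}$ in \cite[(2.7)]{BCS}.

\section{Appendix}

We omit $\vt$ from the notation when it is fixed.

\subsection{Proof of Theorem \ref{det}}

Let $R_\vt^0=S(I-\vt S)^{-1}$, so that $\|R^0_\vt\|^2\le\kappa_0$.

\begin{lem}\label{oper}
The operator $R_\vt$ is bounded, injective and analytic in $\vt\in(-1,1)$. The operators $T-S$ and $R_\vt-R_\vt^0$ are Hilbert--Schmidt. There is a weakly null sequence $h^{(m)}$, supported in $n\ge3$, with $\|h^{(m)}\|_w\to1$ and $\|R_\vt h^{(m)}\|^2\to\kappa_0$.
\end{lem}

\begin{proof}
Represent $\xi_m$ by $z^{m-1}$. Then $\sigma_{n+1}\ve_{n+1}$ is represented by a monic polynomial $\phi_n$, and $\sigma_{n+1}(T\ve)_{n+1}$ by $\partial\phi_n$, where $\partial p=(p-p(0))/z$. With $\phi_n^*(z)=z^n\phi_n(1/z)$, the Levinson--Durbin recursion reads
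$$
\phi_n=z\phi_{n-1}-\beta_n\phi_{n-1}^*,\qquad \phi_n^*=\phi_{n-1}^*-\beta_nz\phi_{n-1}.
$$
Hence $\partial\phi_n=\phi_{n-1}+\beta_n\sum_{j<n}\beta_j\phi_{j-1}$. The entries of the strictly lower triangular matrix $T$ are therefore
\begin{equation}\label{entries}
T_{n+1,n}=\frac{\sigma_n}{\sigma_{n+1}},\qquad T_{n+1,j}=\frac{\beta_n\beta_j\sigma_j}{\sigma_{n+1}}\quad(j<n).
\end{equation}
Since $\sum\beta_n^2<\infty$, $T-S$ is Hilbert--Schmidt. Thus $I-\vt T$ is a compact perturbation of an invertible operator. It is injective, being triangular with unit diagonal, and so it is invertible. This gives boundedness and analyticity of $R_\vt$. Injectivity follows from $T_{n+1,n}\ne0$. Also
$$
R_\vt-R_\vt^0=(I-\vt T)^{-1}(T-S)(I-\vt S)^{-1}.
$$
Take $h^{(m)}_n=(\pm1)^n m^{-1/2}$ for $3\le n\le m$ and $0$ otherwise, with the sign of $\vt$. Then $\|R^0h^{(m)}\|^2\to\kappa_0$. The last claim follows from compactness of $R-R^0$ and $w_n\to1$.
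\end{proof}

For deterministic $v$ we have $\I_N=\|\Pi_NR\|_{HS}^2+\|Rv\|_N^2$. By the lemma the first term is $N/(1-\vt^2)+o(N)$. The supremum of the second is $PN\sup_h\|Rh\|_N^2/\|h\|_w^2$, and the last supremum increases to $\kappa$. This proves (i).

\begin{rem}\label{diffuse}
If $v_n=o(\sqrt N)$ for each fixed $n$, then $v/\sqrt N$ is weakly null. Compactness then gives $\limsup\|Rv\|^2/N\le P\kappa_0$, as in \eqref{cai}.
\end{rem}

Identify the closed span of $\xi_1,\xi_2,\dots$ with $\ell^2$ through the basis $(\ve_n)$. Let $V$ be the isometry with $V\xi_n=\xi_{n+1}$.

\begin{lem}\label{geom}
The operator $V-S$ is compact. We have $R_\vt^*x=g$ if and only if $x=(V-\vt)g-s\xi_1$ for some real $s$. Consequently
\begin{equation}\label{Q}
\frac1{\kappa}=\inf_{g\ne0}\frac{Q(g)}{\sum g_n^2/w_n},\qquad Q(g)=\|(V-\vt)g\|^2-\la(V-\vt)g,\xi_1\ra^2 .
\end{equation}
\end{lem}

\begin{proof}
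The vector $\xi_n$ is the $n$th row of $W^{-1}$, and $W^{-1}T=SW^{-1}$. So $T^*\xi_{n+1}=\xi_n$ and $T^*\xi_1=0$. Hence $T^*V=I$, and multiplying on the left by $S$ shows that $V-S$ is compact. The subspace $V\ell^2+\mathbb R\xi_1$ is closed and dense, so $\ker T^*=\mathbb R\xi_1$. Thus $R^*=(I-\vt T^*)^{-1}T^*$ satisfies $R^*(V-\vt)=I$ and has kernel $\mathbb R\xi_1$. By duality $\kappa=\sup_x\sum_n(R^*x)_n^2w_n^{-1}/\|x\|^2$. Minimising $\|x\|^2$ over $s$ gives \eqref{Q}.
\end{proof}

\emph{Proof of (ii).} Let $\vt\ne0$, and let $r$ have the sign of $\vt$, with $0<|r|<1$. On the unit circle
\begin{equation}\label{factor}
|1-\vt z|^2=\lambda_\vt(r)+\frac\vt r|1-rz|^2 .
\end{equation}
Put $x=(I-rV)g$ and $\psi=(I-rV^*)^{-1}(V^*-\vt)\xi_1$. Since $V$ is an isometry, \eqref{factor} gives
$$
Q(g)-\lambda_\vt(r)\|g\|^2=\frac\vt r\|x\|^2-\la x,\psi\ra^2 .
$$
The operator $I-rV$ is invertible. Hence $1/\kappa=\lambda_\vt(r)$ if and only if $\|\psi\|^2=\vt/r$.

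Let $D$ be the outer function with $|D|^2=2\pi f$ and $D(0)>0$. By Beurling's theorem, $\xi_n\mapsto z^{n-1}D$ is a unitary map onto the Hardy space with real coefficients. It turns $V$ into multiplication by $z$. With $A(z)=(1-\vt z)D(z)$, it turns $\psi$ into $(A(z)-A(r))/(z-r)$. Using \eqref{factor} again,
$$
\|\psi\|^2=\frac{\int|A|^2d\mu_r-A(r)^2}{1-r^2}
=\frac\vt r+\frac{\lambda_\vt(r)\int|D|^2d\mu_r-(1-\vt r)^2D(r)^2}{1-r^2}.
$$
Since $D(r)^2=G(r)\int|D|^2d\mu_r$, we obtain
$$
1/\kappa(\vt)=\lambda_\vt(r)\iff\lambda_\vt(r)=(1-\vt r)^2G(r)\iff\vt=\Theta(r).
$$
As $f$ is nonconstant, $G<1$ and $\Theta(r)$ has the sign of $r$. The function $\lambda_\vt$ is strictly monotone in $|r|$, so $\Theta$ is injective. Being continuous, it is increasing. Moreover $\kappa(\vt)>\kappa_0(\vt)$ exactly when $1/\kappa(\vt)=\lambda_\vt(r)$ for some such $r$, that is, when $\vt$ is in the range of $\Theta$. The formula follows from $1-r\Theta(r)=(1-r^2)/(1-r^2G(r))$, and extends to $r=0$ by continuity. Finally, increasing the weights can only decrease $\kappa$, while $\kappa\ge\kappa_0$ always holds.

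\medskip
\emph{Proof of (iii).} We first show that there are $x_j\ge0$ such that $g=\sum_{j\le m}x_j\xi_j$ satisfies $\la g,\xi_i\ra=1$ for all $i\le m$. This positivity property of convex kernels is known, see \cite{ASS}, and we recall a proof. Minimise $\|g\|^2-2\sum x_j$ over $x\ge0$. At the minimum, $\Upsilon(i)=\sum_jx_j\rho(i-j)$ is at least $1$ on $\{1,\dots,m\}$ and equals $1$ on the support of $x$. It is convex between consecutive support points, and it does not increase as one moves away from their convex hull. So $\Upsilon=1$ on $\{1,\dots,m\}$. In particular $x_m\le1$.

For $n\le m$ the coordinate $g_n=\sum_jW_{nj}=:t_n$ does not depend on $m$, and $g_n=0$ for $n>m$. We have $t_1=1$ and $t_m=x_m\sigma_m\in[0,\sigma_m]$ for every $m$. Therefore
$$
\sum_n\beta_n^2g_n^2\le\sum_n\beta_n^2\sigma_n^2=1-\sigma_\infty^2 .
$$
Also
$$
\|(I-V)g\|^2=2\sum_jx_j\big(\Upsilon(j)-\Upsilon(j+1)\big)=2x_m(1-\Upsilon(m+1))\le2t_m/\sigma_\infty .
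$$
Summing $\Upsilon(i)=1$ over $i\le m$ gives $m\ge\sum_jx_j\cdot\sum_{0\le k\le(m-1)/2}\rho(k)$. Thus $\sum_{n\le m}t_n^2=\sum_jx_j=o(m)$, and $\|(I-V)g\|\to0$ along a subsequence of $m$. Since $1/w_n\ge1-\beta_n^2$, for $0<\vt<1$ we have
\begin{align*}
Q(g)-(1-\vt)^2\sum_n\frac{g_n^2}{w_n}
&\le\vt\|(I-V)g\|^2+(1-\vt)^2(1-\sigma_\infty^2)\\
&\quad-\big(1-\vt-\la(I-V)g,\xi_1\ra\big)^2 .
\end{align*}
Along the subsequence the right side tends to $-(1-\vt)^2\sigma_\infty^2<0$. By \eqref{Q}, $\kappa>\kappa_0$.

For the second claim take $h=(1,0,\dots)$. By \eqref{entries} and $\beta_n^2/\sigma_{n+1}^2=\sigma_{n+1}^{-2}-\sigma_n^{-2}$, we have $\|Th\|^2=1+\beta_1^2/\sigma_\infty^2$. Hence $\kappa(0)\ge1+\beta_1^2(\sigma_2^2/\sigma_\infty^2-1)>1$, and $\kappa$ is continuous. \qed

\subsection{Proof of Lemma \ref{families}}

Let $p_n=\phi_{n-1}(e^{i\omega})/\sigma_n$. These functions are orthonormal in $L^2(f)$. Under the density $f(1+\varphi)$ the covariance of $(\ve_1,\dots,\ve_N)$ is $I+A_N(\varphi)$, where $A_N(\varphi)=(\int\varphi\,p_n\bar p_mf)_{n,m\le N}$. Let $A_N^0(\varphi)=(\hat\varphi(n-m))_{n,m\le N}$. We need
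\begin{equation}\label{toep}
\|A_N(\varphi)-A_N^0(\varphi)\|_{HS}=o(\sqrt N).
\end{equation}
For $\varphi=2\cos k\omega$ the two matrices are the upper left corners of $V^k+V^{*k}$ and $S^k+S^{*k}$. These operators differ by a compact one, whose columns tend to $0$ in norm. So \eqref{toep} holds for even trigonometric polynomials, which proves (a).

For (b), Bessel's inequality gives $\|A_N(\varphi)\|_{HS}^2\le N\int\varphi^2K_N$, where $K_N=N^{-1}f\sum_{n\le N}|p_n|^2$. The sum $\sum_{n\le N}|p_n(\omega)|^2$ is the supremum of $|p(e^{i\omega})|^2/\int|p|^2f$ over polynomials of degree less than $N$. Write $p(e^{i\omega})$ as an integral against the Dirichlet kernel and apply the Cauchy--Schwarz inequality. This bounds $K_N/f$ by a constant times a Fej\'er mean of $1/f$, hence by a constant times the maximal function of $1/f$. By \eqref{fgn} this maximal function is bounded if $H\ge1/2$, and is $O(1/f)$ if $H<1/2$. Thus, for all $N$,
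$$
K_N(\omega)\le K^*(\omega):=\text{const}\cdot|\omega|^{-|1-2H|}.
$$
By density, \eqref{toep} extends to all even $\varphi\in L^2(K^*)$. This includes the score, which is $O(1+|\log|\omega||)$. By \eqref{fgn}, the remainder in the first order Taylor expansion of $f_\eta/f$ is $O(|\eta|^2|\omega|^{-\epsilon})$ for every $\epsilon>0$ and small $\eta$. If $2\epsilon+|1-2H|<1$, it contributes $O(N^{-1/2})$ to \eqref{reg}. \qed

\subsection{Proof of Theorem \ref{minimax}}

For $b\in\ell_0^2$, let $\Phi_b(\vt,c)$ be the supremum \eqref{IB} with $\|y_{\vt,a}-b\|^2$ in place of the squared distance. For fixed $(\vt,c)$ and $x\ge\|c\|_w^2$ let
$$
\Psi(x)=\sup\{\|R_\vt h\|^2:\ (h_1,h_2)=c,\ \|h\|_w^2\le x\}.
$$
The linear part of $a\mapsto y_a$ has squared norm at most $\kappa_0$. Therefore
\begin{equation}\label{conc}
a\longmapsto\|y_a-b\|^2-\kappa_0\|a\|^2\quad\text{is concave.}
\end{equation}

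\begin{lem}\label{dual}
The function $\I_\B$ is positive and continuous, and $\Phi_b(\vt,c)$ is continuous in $(b,\vt,c)$. The function $\Psi(x)-\kappa_0x$ is continuous, nondecreasing and concave. Moreover $\I_\B=\inf_{b\in\B}\Phi_b$.
\end{lem}

\begin{proof}
Write $(h,a)=(c+sh',sa')$, where $s=(P-\|c\|_w^2)^{1/2}$, $h'$ is supported in $n\ge3$, and $\|h'\|_w^2+\|a'\|^2\le1$. Each supremum is then taken over a fixed family of locally equicontinuous functions, so it is continuous. The same applies to $\Psi$. Positivity holds because $R$ is injective.

Adding a multiple of $h^{(m)}$ from Lemma \ref{oper} to $h$, and letting $m\to\infty$, gives $\Psi(x+x')\ge\Psi(x)+\kappa_0x'$. By the spectral theorem we can represent the sequences $h'$ by functions in some $L^2(\mu)$, in such a way that
$$
\|h'\|_w^2=\int h'^2d\mu,\qquad \|R(c+h')\|^2=\|Rc\|^2+\int(2lh'+\alpha h'^2)\,d\mu
$$
for fixed functions $l$ and $\alpha$. After choosing the best sign of $h'$, the right side is concave in $h'^2$, while the constraint is linear in $h'^2$. Hence $\Psi$ is concave.

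These properties and \eqref{conc} show that $\Psi(P-\|a\|^2)+\|y_a-b\|^2$ is concave and continuous in $a$. It is thus weakly upper semicontinuous on the weakly compact ball $\|a\|\le s$. It is also convex in $b$. Fan's minimax theorem \cite{Fan} allows us to exchange $\sup_a$ and $\inf_b$.
\end{proof}

For $x\in\mathbb R^N$ put $\Delta_N(b,x)=\la x,\bb x\ra-\operatorname{tr}\bb$. Under the nominal noise,
\begin{equation}\label{bounds}
\E\Delta_N(b,\ve)^2\le N\|b\|^2,\qquad\|\bb\|_{HS}^2\le N\|b\|^2,\qquad\|\bb\|\le\sum_{k<N}|b_k|=o(\sqrt N).
\end{equation}

\begin{lem}\label{lan}
Under the nominal noise, for $g\in\ell^2$, the variable $\la g,\ve\ra_N$ and any finite number of the variables $N^{-1/2}\Delta_N(b,\ve)$ converge jointly to centred Gaussian variables. The first has variance $\|g\|^2$ and is independent of the others, which have covariances $\la b,b'\ra$.

For a regular family put $\Lambda_t=I-N^{-1/2}\bb(t)$. Let $\mathbf Q_t$ be the law of $(\ve_1,\dots,\ve_N)$ under which $\Lambda_t\ve$ is standard normal. Uniformly for bounded $t$, its total variation distance to the law under $f_{t/\sqrt N}$ tends to $0$, and under $\mathbf Q_0$
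$$
\log\frac{d\mathbf Q_t}{d\mathbf Q_0}=N^{-1/2}\Delta_N(b(t),\ve)-\tfrac12\|b(t)\|^2+o_P(1).
$$
\end{lem}

\begin{proof}
For finitely supported sequences the first claim is the central limit theorem for finitely dependent variables. The general case follows from \eqref{bounds}. In the same way,
\begin{equation}\label{lln}
N^{-1}\la\bb\ve,\bb'\ve\ra_N\to\tfrac12b_0b_0'+\sum_{k\ge1}b_kb_k'\quad\text{in probability.}
\end{equation}
By \eqref{bounds}, the covariance of $\mathbf Q_t$ also satisfies \eqref{reg}. The two covariances thus differ by $o(1)$ in Hilbert--Schmidt norm and tend to $I$ in operator norm. The Kullback--Leibler divergence tends to $0$, and so does the total variation distance. Finally, the log-likelihood ratio is $\log\det\Lambda_t+\frac12(\|\ve\|_N^2-\|\Lambda_t\ve\|_N^2)$, and \eqref{lln} gives its expansion.
\end{proof}

The next lemma bounds the information of an arbitrary design in a given direction.

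\begin{lem}\label{key}
Fix $\vt$ and $b\in\ell_0^2$, and let the noise be nominal. There is $\delta_N\to0$ such that every design satisfies
$$
N^{-1}\E\big[\big(\la R_\vt(v+\ve),\ve\ra_N-\Delta_N(b,\ve)\big)^2\,\big|\,\mathcal F_1\big]\le\Phi_b(\vt,c_N)+E_N,\qquad\E|E_N|\le\delta_N .
$$
\end{lem}

\begin{proof}
Let $\bb^-$ be the strictly lower triangular part of $\bb$, and let $\zeta=R(v+\ve)-\bb^-\ve$. The variable being squared is the sum of the martingale differences $\zeta_n\ve_n-b_0(\ve_n^2-1)/\sqrt2$, and $\zeta_1=0$. It therefore suffices to bound $N^{-1}\E(\|\zeta\|_N^2\mid\mathcal F_1)+b_0^2$.

Let $m=\lfloor\sqrt N\rfloor\ge2$ and let $\E_m$ denote expectation given $\mathcal F_m$. Put
$$
h=\E_mv/\sqrt N,\qquad v'=v-\sqrt Nh,\qquad\ve'=(\Pi_N-\Pi_m)\ve,\qquad\zeta'=R^0(v'+\ve')-\bb^-\ve'.
$$
Then $(h_1,h_2)=c_N$ and $\Pi_mv'=0$. Since $w_n\ge1$, we also have $\E_m\|v'\|^2\le N(P-\|h\|_w^2)$. On the first $N$ coordinates,
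$$
\zeta-\sqrt NRh-\zeta'=(R-\bb^-)\Pi_m\ve+(R-R^0)(I-\Pi_m)(v'+\ve').
$$
Compactness gives $\|(R-R^0)(I-\Pi_m)\|\to0$. So the right side has mean squared norm $o(N)$, uniformly over designs. As $\E\|\zeta\|_N^2=O(N)$, we may replace $\zeta$ by $\sqrt NRh+\zeta'$. Since $\E_m\zeta'=0$,
$$
\E_m\|\sqrt NRh+\zeta'\|_N^2\le N\|Rh\|^2+\E_m\|\zeta'\|_N^2 .
$$

For $m<j\le N$ let $a^j_k=\E_m(v'_{j+k}\ve_j)$. This vanishes for $k\le0$, because $v'$ is predictable. For $j\le m$ put $a^j=0$. We can write
$$
v'_n=\sum_ja^j_{n-j}\ve_j+v''_n,
$$
where $v''$ is conditionally orthogonal to $\ve'$. Then
$\sum_j\|a^j\|^2+\E_m\|v''\|^2\le N(P-\|h\|_w^2)$.
In particular $\bar a=N^{-1}\sum_{j\le N}a^j$ satisfies $\|\bar a\|^2\le P-\|h\|_w^2$. Orthogonality and \eqref{conc} give
\begin{align*}
\E_m\|\zeta'\|_N^2+Nb_0^2&\le\sum_{j\le N}\|y_{a^j}-b\|^2+\kappa_0\E_m\|v''\|^2\\
&\le N\|y_{\bar a}-b\|^2+N\kappa_0\big(P-\|h\|_w^2-\|\bar a\|^2\big).
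\end{align*}
By Lemma \ref{dual}, $\|Rh\|^2+\kappa_0(P-\|h\|_w^2-\|\bar a\|^2)\le\Psi(P-\|\bar a\|^2)$. The total is therefore at most $N\Phi_b(\vt,c_N)$. Conditioning on $\mathcal F_1$ finishes the proof.
\end{proof}

\paragraph{Lower bound in (i).} We use the van Trees argument \cite{GL}, with a weight and a direction that depend on $c_N$. Fix an interior point $\vt_0$ of $\K$ and $\epsilon>0$. By Lemma \ref{dual} and compactness, there is a Borel map $\tau:\mathcal C\to\mathbb R^d$ with finitely many values such that
$$
\Phi_{b(\tau(c))}(\vt_0,c)\le\I_\B(\vt_0,c)+\epsilon=:1/\chi(c).
$$
Put $\vt=\vt_0+s/\sqrt N$ and $\eta=t/\sqrt N$. Give the coordinates of $(s,t)$ independent priors with density $C^{-1}\cos^2(\pi x/2C)$ on $[-C,C]$. Take any design and any estimator. We may assume that $\bar s=\sqrt N(\bar\vt_N-\vt_0)$ lies in $[-C,C]$. The loss is then bounded, so by Lemma \ref{lan} we may replace the noise law by $\mathbf Q_t$ at a cost $o(1)$.

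In this model the log-likelihood is $\log\det\Lambda_t-\frac12\|e\|_N^2$, where $e=\Lambda_t(Y-v-\vt Z)$ is standard normal and generates, with $U$, the filtration $\mathcal F_n$. Write $\chi=\chi(c_N)$, $\tau=\tau(c_N)$ and $b=b(\tau)$. Let $\mathcal S$ be the derivative, in the direction $(1,-\tau)$, of the logarithm of the joint density of $(s,t)$ and the data. Integration by parts in $(s,t)$ with the data fixed gives $\E[(\bar s-s)\chi\mathcal S]=\E\chi$. Hence
\begin{equation}\label{vt}
(\E\chi)^2\le\E(\bar s-s)^2\ \E\chi^2\mathcal S^2 .
\end{equation}
The prior contributes a term of $L^2$ norm $O(1/C)$ to $\mathcal S$. The likelihood contributes $N^{-1/2}$ times
$$
\la\Lambda_tZ,e\ra_N-\la e,\bb\Lambda_t^{-1}e\ra_N+\operatorname{tr}(\bb\Lambda_t^{-1}).
$$
Here $Z=R_\vt(v+\Lambda_t^{-1}e)$ and $\|\Lambda_t-I\|\to0$. Thus $\Lambda_tZ-R_{\vt_0}(v+e)$ is predictable with mean squared norm $o(N)$, and $\|\bb\Lambda_t^{-1}-\bb\|_{HS}=o(\sqrt N)$. Up to $o(\sqrt N)$ in $L^2$, the last display equals
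$$
\la R_{\vt_0}(v+e),e\ra_N-\Delta_N(b,e).
$$
Apply Lemma \ref{key}, with $e$ in place of $\ve$, to each of the finitely many values of $b$. It gives $\E\chi^2\mathcal S^2\le\E\chi+O(1/C)+o(1)$. The law of $c_N$ is within $o(1)$ in total variation of its nominal law $\nu_N$, because $c_N$ is a function of $(U,\ve_1)$. By \eqref{vt},
$$
\E(\bar s-s)^2\ge\int\frac{\nu_N(dc)}{\I_\B(\vt_0,c)+\epsilon}-O(1/C)-o(1).
$$
The error terms are uniform over designs and estimators, and $\nu_N$ does not depend on $\vt_0$. Multiply by $q(\vt_0)$ and take the maximum over $\vt_0$ in a finite net of $\K$. Let $N\to\infty$, then $C\to\infty$, then $\epsilon\to0$, and finally refine the net. By uniform continuity of $q/\I_\B$ we obtain the lower bound $\mathcal V_\B$.

\paragraph{The design.} Fix $c$ in the interior of $\mathcal C$ with $c_1\ne0$, and fix $\epsilon>0$. By equicontinuity we can choose $\varrho>0$, a finite partition of $\mathbb R$ into intervals $K_j$, and pairs $(h^j,a^j)$ with the following properties. Each $a^j$ is finitely supported, $(h^j_1,h^j_2)=c$, and $\|h^j\|_w^2+\|a^j\|^2<P$. For every $\vt\in\K$ within distance $\varrho$ of $K_j$,
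\begin{equation}\label{near}
\I_\B(\vt,c)-\epsilon\le I_j(\vt):=\|R_\vt h^j\|^2+\operatorname{dist}(y_{\vt,a^j},\B)^2\le\I_\B(\vt,c).
\end{equation}
The design has three steps.
\begin{enumerate}
\item Apply $(v_1,v_2)=\sqrt Nc$. Let $\tilde\vt$ be the projection of $(Y_2-v_2)/Z_2$ on $\K$.
\item Choose $j$ with $\tilde\vt+\varrho U'\in K_j$, where $U'$ is an independent uniform variable on $[-1,1]$.
\item With $\tilde\ve=Y-v-\tilde\vt Z$, apply $v_n=\sqrt Nh^j_n+(a^j(S)\tilde\ve)_n$ for $n\ge3$. If this would exceed the energy bound, set $v_n=0$ from that time on.
\end{enumerate}
We have $|\tilde\vt-\vt|\le\min(2,|\ve_2|/|\sqrt Nc_1+\ve_1|)$. So all moments of $\sqrt N(\tilde\vt-\vt)$ are bounded, uniformly in $\vt\in\K$ and over stationary Gaussian noises of bounded variance.

To obtain uniform statements, let the true parameter be $\vt_N\to\vt$. With probability tending to one, $j$ equals the index computed from $\vt_N+\varrho U'$, which is independent of the noise. We may thus treat $j$ as fixed, with \eqref{near} in force. Write $h=h^j$, $a=a^j$ and $y=y_{\vt,a}$.

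Take the nominal noise and ignore the stopping rule for the moment. From $\tilde\ve=\ve-(\tilde\vt-\vt_N)Z$ and \eqref{white},
$$
\|Z\|_N\le\text{const}\cdot\big(\sqrt N+\|\ve\|_N+|\tilde\vt-\vt_N|\,\|Z\|_N\big).
$$
Hence $\|Z\|_N=O_P(\sqrt N)$. Lemma \ref{oper} then gives
\begin{equation}\label{expand}
v=\sqrt Nh+a(S)\ve+o_P(\sqrt N),\qquad Z=\sqrt NR_\vt h+y(S)\ve+o_P(\sqrt N),
\end{equation}
with predictable remainders measured in $\|\cdot\|_N$. In both squared norms the cross term is $O_P(\sqrt N)$. By \eqref{lln} and $w_n\to1$, in probability,
\begin{equation}\label{energy}
N^{-1}\|v\|_w^2\to\|h\|_w^2+\|a\|^2<P,\qquad N^{-1}\|Z\|_N^2\to\|R_\vt h\|^2+\|y\|^2 .
\end{equation}
In particular the stopping rule is used with probability tending to zero.

\paragraph{Upper bound in (i).} Let $b^\vt$ be the orthogonal projection of $y_{\vt,a}$ on $\B$. We use the one-step estimator
$$
\vt'=\tilde\vt+\frac{\la Z,\tilde\ve\ra_N-\Delta_N(b^{\tilde\vt},\tilde\ve)}{N I_j(\tilde\vt)} .
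$$
Put $D_N=\tilde\vt-\vt_N=O_P(N^{-1/2})$. Then $\la Z,\tilde\ve\ra_N=M_N-D_N\|Z\|_N^2$, and for fixed $b$
$$
\Delta_N(b,\tilde\ve)=\Delta_N(b,\ve)-D_N\big(\la Z,\bb\ve\ra_N+\la\ve,\bb Z\ra_N\big)+D_N^2\la Z,\bb Z\ra_N .
$$
By \eqref{bounds}, \eqref{lln} and \eqref{expand}, $N^{-1}\la Z,\bb\ve\ra_N\to\la y,b\ra$, and the last term is $o_P(\sqrt N)$. The sequence $\bb Z$ is predictable with norm $o_P(N)$, so Lenglart's inequality gives $\la\ve,\bb Z\ra_N=o_P(N)$. The same inequality and \eqref{expand} give
$$
M_N=\sqrt N\la R_\vt h,\ve\ra_N+\Delta_N(y,\ve)+o_P(\sqrt N).
$$
These expansions are linear in $b$ and $\B$ is finite dimensional, so they apply to $b^{\tilde\vt}\to b^\vt$. The terms in $D_N$ cancel, because $I_j(\vt)=\|R_\vt h\|^2+\|y\|^2-\la y,b^\vt\ra$. We obtain
$$
\sqrt N(\vt'-\vt_N)=\frac{\la R_\vt h,\ve\ra_N+N^{-1/2}\Delta_N(y-b^\vt,\ve)}{I_j(\vt)}+o_P(1)\Longrightarrow\mathcal N(0,1/I_j(\vt)).
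$$
The vector $y-b^\vt$ is orthogonal to $\B$. By Lemma \ref{lan} and Le Cam's third lemma \cite[Chapter 6]{vdV}, the same limit holds under $f_{t_N/\sqrt N}$ for every bounded sequence $t_N$.

Let $\bar\vt_N$ be the projection of $\vt'$ on the interval with centre $\tilde\vt$ and radius $L/\sqrt N$. Then
\begin{equation}\label{clip}
N(\bar\vt_N-\vt_N)^2\le\min\{N(\vt'-\vt_N)^2,4L^2\}+4ND_N^2\,\mathbf 1\{\sqrt N|D_N|>L\}.
\end{equation}
For large $L$ the last term has mean at most $\epsilon$. So the limiting risk is at most $(\I_\B(\vt,c)-\epsilon)^{-1}+\epsilon$.

Now draw $c$ at random from a finitely supported law on interior points with $c_1\ne0$. Such laws are weakly dense, and $q/\I_\B$ is uniformly continuous on $\K\times\mathcal C$. Letting $\epsilon\to0$ gives the upper bound $\mathcal V_\B$ for every $C$.

\paragraph{Proof of (ii).} For large $N$ the band contains the local families of Lemma \ref{families}(a). Their tangent spaces $\B_d$ consist of the sequences supported in $k<d$. By Lemma \ref{dual}, $\I_{\B_d}\downarrow\I_\infty$, and the convergence is uniform on $\K\times\mathcal C$ by Dini's theorem. So $\mathcal V_{\B_d}\to\mathcal V_\infty$, and (i) gives the lower bound.

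For the upper bound use the design above with all $a^j=0$. For a fixed large $m$ let $\vt'=\la Z,Y-v\ra_m/\|Z\|_m^2$. Uniformly over the band,
$$
\sqrt N(\vt'-\vt_N)=\frac{\la R_\vt h,\ve\ra_m}{\|R_\vt h\|_m^2}+o_P(1),
$$
and $\ve$ is centred Gaussian with covariance at most $e^\delta I$. By \eqref{clip}, the limiting risk of the projected estimator is at most $e^\delta/\|R_\vt h\|_m^2+\epsilon$. As $m\to\infty$, $\|R_\vt h\|_m^2\to I_j(\vt)$ uniformly on $\K$. We conclude by randomising $c$ as before. \qed

\subsection{Proof of Theorem \ref{values}}

Maximising over $c$ in \eqref{IB} gives
\begin{equation}\label{star}
\I_\B^*=\sup_{\|a\|^2\le P}\ \inf_{b\in\B}\ \big\{\kappa(P-\|a\|^2)+\|y_a-b\|^2\big\}.
\end{equation}
In particular $\I_\infty^*=P\kappa$. The expression is concave in $a$ by \eqref{conc}, so we may exchange the supremum and the infimum as in Lemma \ref{dual}. Lagrange duality for the strictly feasible constraint $\|a\|^2\le P$ then gives
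$$
\I_\B^*=\inf_{b\in\B}\inf_{\gamma>\kappa}\sup_a\big\{\gamma(P-\|a\|^2)+\|y_a-b\|^2\big\}.
$$
Write $\gamma=1/\lambda_\vt(r)$, $\gamma'=\gamma\vt/r$ and $x=(1-rz)y_a$. Then $x$ is an arbitrary element of $\ell_0^2$ with $x_0=0$ and $x_1=1$, and $1+\|a\|^2=\|(1-\vt z)y_a\|^2$. By \eqref{factor}, the expression in braces is
$$
\gamma P+\gamma-\gamma'\|x\|^2-2\sum_{k\ge1}x_k\tilde b_k+\|b\|^2 .
$$
Maximising over $x_k$ for $k\ge2$, and using $\gamma-\gamma'=1/(1-\vt r)$, proves (i).

For (ii), Lemma \ref{key} with $b=0$ gives $\limsup\mathcal J_N^{\rm fb}/N\le\I_0^*$. The matching lower bound follows from \eqref{near}, \eqref{energy} and Fatou's lemma.

Since $y_a=z+z(a+\vt y_a)$, the condition $\|a\|^2\le p$ implies $\|y_a\|^2\le1+(\sqrt p+|\vt|\,\|y_a\|)^2$. This is equivalent to $\|y_a\|^2\le F(\vt,p)$. Equality holds for $y_a=z/(1-rz)$ and $a=(r-\vt)y_a$, with $r$ between $\vt$ and $\operatorname{sgn}\vt$. Along this curve
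$$
p=\frac{(r-\vt)^2}{1-r^2},\qquad F=\frac1{1-r^2},\qquad\frac{dF}{dp}=\frac1{\lambda_\vt(r)} .
$$
So $F(\vt,\cdot)$ is strictly concave, with slope decreasing from $\infty$ to $\kappa_0$. By \eqref{star},
\begin{equation}\label{split}
\I_0^*=\max_{0\le p\le P}\{F(\vt,p)+\kappa(P-p)\},
\end{equation}
and the unique maximiser is $p=\min(P,P_c)>0$. If $P_c<\infty$, then $F(\vt,P_c)-\kappa P_c=1/(1-\vt r_\vt)$, which gives the formula. The deterministic limit is the value at $p=0$, so it is strictly smaller. \qed

\subsection{Proof of Theorem \ref{mle}}

\emph{Proof of (i).} We use the self-normalisation argument of Bercu and Touati \cite{BT}. By \eqref{entries}, given $\mathcal F_{n-1}$ the variable $Z_{n+1}$ is Gaussian with variance at least $1$, while $Z_1,\dots,Z_n$ are known. Successive conditioning gives
$$
\E\exp(-x^2\|Z\|_N^2/2)\le(1+x^2)^{-(N-1)/2}.
$$
On the event $\{M_N\ge x\|Z\|_N^2\}$ we have
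$$
1\le\exp\big(\tfrac12(xM_N-x^2\|Z\|_N^2/2)\big)\exp\big(-x^2\|Z\|_N^2/4\big).
$$
The square of the first factor has mean one. The Cauchy--Schwarz inequality bounds the probability of the event by $(1+x^2)^{-(N-1)/4}$. The other tail is treated in the same way. Strong consistency follows from the Borel--Cantelli lemma.

\medskip
\emph{Proof of (ii).} Use the design above with $\B=\{0\}$. Let $\epsilon$ tend to $0$ and the initial pair tend to $c$, both sufficiently slowly with $N$. By \eqref{near} and \eqref{energy}, $\|Z\|_N^2/N\to\I_0(\vt,c)$ in probability, uniformly on $\K$. Stop the martingale $M$ just before $\|Z\|_n^2$ exceeds $N(1+\max_\K\I_0^*)$. This changes it with probability tending to zero. The increments are conditionally Gaussian, so the stopped martingale and its predictable variation satisfy
$$
\E\exp\Big(\frac{ixM_N}{\sqrt N}+\frac{x^2\la M\ra_N}{2N}\Big)=1 .
$$
Bounded convergence gives $M_N/\sqrt N\Rightarrow\mathcal N(0,\I_0(\vt,c))$ along every sequence $\vt_N\to\vt$. This proves uniform asymptotic normality. By (i), for $N\ge N_0\ge2$,
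$$
\mathbf P_\vt(\sqrt N|\hat\vt_N-\vt|\ge x)\le2(1+x^2/N_0)^{-N_0/8}.
$$
Since $N_0$ is arbitrary, all moments converge uniformly.

\medskip
\emph{Proof of (iii).} We have
\begin{equation}\label{I0}
\I_0(\vt,c)=\sup\big\{\|R_\vt h\|^2+F(\vt,P-\|h\|_w^2):\ (h_1,h_2)=c,\ \|h\|_w^2\le P\big\}.
\end{equation}
If $P\le P_c(\vt)$, the choice $h=0$ shows that $\I_0(\vt,0)=\I_0^*(\vt)$. The first claim then follows from (ii).

Conversely, suppose that an efficient sequence exists. Theorem \ref{minimax} with $q=\I_0^*$ gives $\mathcal V_0\le1$. Any point $c$ in the support of a minimising $\nu$ must then satisfy $\I_0(\vt,c)=\I_0^*(\vt)$ for all $\vt\in\K$. We show that no such $c$ exists.

Let $\Omega=\{\vt\in(0,1):\kappa(\vt)>\kappa_0(\vt)\}$, and let $w$ be the diagonal operator of the weights. By Lemma \ref{oper}, the essential spectrum of $w^{-1/2}R^*Rw^{-1/2}$ lies in $[0,\kappa_0]$. For $\vt\in\Omega$, $\kappa$ is therefore an isolated eigenvalue. Let $R^*Rh=\kappa wh$ with $\|h\|_w=1$, and put $g=wh$ and $x=Rh/\kappa$. By Lemma \ref{geom} and $x_1=0$,
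\begin{equation}\label{eig}
x=(V-\vt)g-s\xi_1,\qquad s=\la(V-\vt)g,\xi_1\ra,\qquad\|x\|^2=1/\kappa .
\end{equation}
If $s=0$, then $\|x\|^2\ge(1-\vt)^2\|g\|^2\ge1/\kappa_0$, which is impossible. The linear form $s$ is thus injective on the eigenspace, so the eigenvalue is simple. If $h_1=h_2=0$, then $x$ and $g$ are orthogonal to $\xi_1$ and $\xi_2$. The inner product of \eqref{eig} with $\xi_2$ then gives $s\beta_1=0$, which is again impossible. Hence
$$
m(\vt):=h_1^2+h_2^2>0 .
$$
A simple isolated eigenvalue of an analytic self-adjoint family is analytic, and so is its eigenprojection \cite[Chapter VII]{Kato}. So $m$, $\kappa$, $r_\vt$ and $P_c$ are real analytic on $\Omega$.

By assumption $P>P_c$ on some nonempty open subinterval of $\K$, which is contained in $\Omega$. For $\vt$ in this subinterval take a maximising sequence in \eqref{I0}. The maximiser in \eqref{split} is unique. So along the sequence the energy tends to $P-P_c$, and the squared norm of the image under $R$ tends to $\kappa(P-P_c)$. By the spectral gap, a subsequence converges to $\pm\sqrt{P-P_c}\,h$. Therefore
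\begin{equation}\label{const}
(P-P_c(\vt))\,m(\vt)=c_1^2+c_2^2>0 .
\end{equation}
By analyticity \eqref{const} holds on a whole component $(\vt_1,\vt_2)$ of $\Omega$. Let $\vt\uparrow\vt_2$.

If $\vt_2<1$, then $r_\vt\to1$ and $P_c\to\infty$, contradicting \eqref{const}.

If $\vt_2=1$, then $\|x\|\to0$ in \eqref{eig}. Every weak limit point $(g,s)$ satisfies $(V-I)g=s\xi_1$. In the spectral representation this reads $(e^{i\omega}-1)\hat g=s$ with $\hat g\in L^2(f)$. Since $\int f\omega^{-2}d\omega=\infty$, we get $s=0$ and $g=0$. Hence $m(\vt)\to0$, which also contradicts \eqref{const}. \qed

\end{document}
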